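# AN INTEGRAL TEST FOR THE FEJÉR DEFECTS OF STRONGLY CONVERGENT METHODS

Claude

*Autonomous unpublished manuscript*

The Fejér defect $\varepsilon_n$ of an iteration is the largest amount by which it increases the distance to a solution. We determine how small these defects can be for a deterministic black-box method that converges strongly to a solution of every solvable convex minimization problem in an infinite dimensional Hilbert space. Given a concave gauge $\psi$, such a method can guarantee $\sum_n\psi(\varepsilon_n)<+\infty$ if and only if $\int_0^1t\ln(1/t)\psi(t)^{-2}dt=+\infty$. Thus, strong convergence can always be obtained with summable defects, but not with $p$-summable defects for any $p<1$. The positive result applies to arbitrary Fejér monotone algorithms. The negative result uses unbounded solution sets, and this is shown to be unavoidable.

## 1. INTRODUCTION

Many algorithms of convex optimization never move away from any solution. In a Hilbert space $\mathcal H$, this property leads to weak convergence, but strong convergence may fail [2], [6], [7], [10]. It is natural to ask how much monotonicity must be given up in order to secure strong convergence.

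**Definition 1.1** The *Fejér defects* of a sequence $(x_n)_{n\ge0}$ relative to a nonempty set $S\subset\mathcal H$ are the numbers
$$\varepsilon_n=\sup_{s\in S}\big(\|x_{n+1}-s\|-\|x_n-s\|\big)^+.\tag{1}$$
A *gauge* is a concave function $\psi\colon[0,+\infty[\to[0,+\infty[$ such that $\psi(0)=0<\psi(1)$.

Quasi-Fejér sequences originate in [5] and were divided into three types by Combettes [3, Def. 1.1]. *Type I* means that $\sum_n\varepsilon_n<+\infty$. *Type II* means that the numbers $\|x_{n+1}-s\|^2-\|x_n-s\|^2$ have a summable majorant independent of $s\in S$. *Type III*, which is implied by each of the other two, allows this majorant to depend on $s$.

The strong convergence theorems of [3] need regularity or compactness assumptions. To dispense with these, [3, Rem. 4.5] turns to the modification proposed in [1]. Like the related schemes of [8], [9], [14] (see [4] for a recent account), this modification converges to the solution nearest to $x_0$. We shall see that no deterministic black-box method with that property is always quasi-Fejér, of any type. Our question is whether another method can be, and how small its defects can be made.

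**Definition 1.2** Let $\mathcal F$ be the class of $1$-Lipschitz convex functions $f\colon\mathcal H\to[0,+\infty[$ such that $S_f=f^{-1}(0)\neq\varnothing$. A *query* is a pair $(y,\gamma)\in\mathcal H\times[0,+\infty[$. Its *answer* consists of the point $p=\operatorname{prox}_{\gamma f}y$ and the germ of $f$ at $p$. A *method* starts from a fixed point $x_0\in\mathcal H$. At iteration $n$ it makes one query and then produces $x_{n+1}$, each being an arbitrary deterministic function of the answers received so far.

Queries with $\gamma=0$ supply values and subgradients. Several queries per iteration can be simulated by repeating an iterate, which creates no defect. Our main result is the following.

**Theorem 1.3** *Suppose that $\mathcal H$ is infinite dimensional and let $\psi$ be a gauge. Then the following statements are equivalent:*

(i) *There exists a method whose orbit on every $f\in\mathcal F$ converges strongly to a point in $S_f$ and satisfies $\sum_{n\ge0}\psi(\varepsilon_n)<+\infty$ relative to $S_f$.*

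(ii) *The gauge satisfies*
$$\int_0^1\frac{t\ln(1/t)}{\psi(t)^2}\,dt=+\infty.\tag{2}$$

The gauge $\psi(t)=t$ satisfies (2), whereas $\psi(t)=t^p$ does not for $p\in\,]0,1[$. A gauge equal to $t\ln(1/t)\big(\ln\ln(1/t)\big)^\beta$ near $0$ satisfies (2) if and only if $\beta\le1/2$. The summability condition that defines Type I is therefore optimal to within logarithmic factors.

Section 2 establishes an inequality for the jumps of Fejér sequences. In Section 3, it is used to make any Fejér monotone algorithm strongly convergent with small defects, which proves (ii) $\Rightarrow$ (i). The converse is proved in Section 4. Section 5 deals with Type II, bounded solution sets, and nearest point methods.

**Notation.** $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, and $B(x,\rho)$ is a closed ball. For a nonempty closed convex set $S$, we write $d_S$ for its distance function, $P_S$ for its projector, and $\operatorname{rec}S$ for its recession cone. The minimizer of $\gamma f+\|\cdot-y\|^2/2$ is $\operatorname{prox}_{\gamma f}y$.

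A gauge is nondecreasing, subadditive, and continuous on $]0,+\infty[$, and $\psi(t)/t$ is nonincreasing. Hence $\varphi(u)=2^u\psi(2^{-u})$ is positive and nondecreasing. The substitution $t=2^{-u}$ and Cauchy condensation give
$$(2)\quad\Leftrightarrow\quad\sum_{m\ge1}\frac{m}{\varphi(m)^2}=+\infty\quad\Leftrightarrow\quad\sum_{k\ge1}\frac{4^k}{\varphi(2^k)^2}=+\infty.\tag{3}$$

## 2. JUMPS OF FEJÉR SEQUENCES

The total progress of a Fejér sequence toward one target point is finite. In (1), however, the relevant target point changes with $n$. The following notion isolates this difficulty.

**Definition 2.1** A *monotone system of length $N$* consists of vectors $(B_m)_{0\le m\le N}$ and $(G_j)_{1\le j\le N}$ in the unit ball of a Hilbert space such that $m\mapsto\langle B_m\mid G_j\rangle$ is nonincreasing for every $j$. Its *jumps* are the numbers $J_j=\langle B_{j-1}-B_j\mid G_j\rangle\geq 0$.

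**Example 2.2** Let $R>0$, let $b_0,\dots,b_N\in B(0,R)$ be Fejér monotone relative to $S$, and take $s_1,\dots,s_N\in S$. In $\mathbb R\times\mathcal H$, put
$$B_m=\tfrac13\big(\|b_m\|^2/R^2,\,-2b_m/R\big)\quad\text{and}\quad G_j=(R,s_j)/(R+\|s_j\|).$$
This is a monotone system, with jumps
$$J_j=\frac{\|b_{j-1}-s_j\|^2-\|b_j-s_j\|^2}{3R(R+\|s_j\|)}.\tag{4}$$

Set $h_k=2^{-2^k}$. When $N=1/h_q$ and $1\le k\le q$, let $\Gamma_k$ be the set of multiples of $Nh_k$ in $\{1,\dots,N\}$. It has $1/h_k$ elements. The mean jump over $\Gamma_k$ is $\bar J_k=h_k\sum_{j\in\Gamma_k}J_j$.

**Proposition 2.3** *There is an absolute constant $C$ such that every monotone system of length $1/h_q$ satisfies $\sum_{k=1}^q4^k\bar J_k^{\,2}\le C$.*

*Proof.* Put $B_m=B_0$ for $m<0$ and $B_m=B_N$ for $m>N$. Let $F(t)=B_{\lfloor Nt\rfloor}$ on $[-1,2]$ and $F=0$ elsewhere, and set
$$F_k(t)=\int_{h_k}^{h_{k-1}}\big(F(t-u)-F(t+u)\big)\frac{du}{u}.$$
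Take $j\in\Gamma_k$ and $t\in[j/N-h_k,j/N[$. For $u\in[h_k,h_{k-1}]$ we have $-1\le t-u<j/N\le t+u\le2$, whence $\langle F(t-u)-F(t+u)\mid G_j\rangle\ge J_j$. Therefore $\|F_k(t)\|\ge2^{k-1}(\ln2)J_j$. As $j$ runs through $\Gamma_k$, these intervals partition $[0,1[$, so that
$$2^{k-1}(\ln2)\bar J_k\le\int_0^1\|F_k(t)\|dt\le\|F_k\|_{L^2(\mathbb R)}.\tag{5}$$
The map $F\mapsto F_k$ is a Fourier multiplier of modulus $2|m_k(\xi)|$, where
$$m_k(\xi)=\int_{|\xi|h_k}^{|\xi|h_{k-1}}\frac{\sin u}{u}\,du.$$
The parts of these integrals below $u=1$ contribute at most $1$ to $\sum_k|m_k(\xi)|$. Above $1$, we use $|\int_a^bu^{-1}\sin u\,du|\le2/a$ and $h_{k-1}\ge2h_k$ to bound the contribution by $2+4$. Thus $\sum_k|m_k(\xi)|\le7$, and Plancherel's theorem yields $\sum_k\|F_k\|_{L^2}^2\le196\|F\|_{L^2}^2\le588$. The claim follows from (5). □

**Proposition 2.4** *Let $\psi$ be a gauge satisfying (2) and let $\eta>0$. Then there exist $N\ge1$ and $\alpha_1,\dots,\alpha_N\in\,]0,\eta]$ with sum $1$ such that every monotone system of length $N$ satisfies $\sum_{j=1}^N\psi(\alpha_jJ_j)\le\eta$.*

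*Proof.* Put $\chi_k=2^k/\varphi(2^{k+1})$. By (3), $\sum_k\chi_k^2=+\infty$, and this remains true if the indices with $\chi_k<2^{-k}$ are discarded. The remaining ones satisfy $\varphi(2^{k+1})\le4^k$. Choose a finite set $\Lambda$ of them such that
$$\sum_{k\in\Lambda}4^kh_k\le\eta/2\quad\text{and}\quad\sigma=\sum_{k\in\Lambda}\chi_k^2\ge4C/\eta^2.$$
Let $q=\max\Lambda$, $N=1/h_q$, and
$$\alpha_j=\frac1\sigma\sum_{k\in\Lambda,\;j\in\Gamma_k}\chi_k^2h_k.$$
These numbers lie in $]0,\eta]$ and add up to $1$. Comparing $t$ with $h_k^2$ shows that $\psi(t)\le(t+h_k^2)\varphi(2^{k+1})$ for every $t\ge0$. By subadditivity, Cauchy-Schwarz, and Proposition 2.3,
$$\sum_{j=1}^N\psi(\alpha_jJ_j)\le\sum_{k\in\Lambda}\sum_{j\in\Gamma_k}\Big(\frac{\chi_k^2h_kJ_j}{\sigma}+h_k^2\Big)\varphi(2^{k+1})\le\sum_{k\in\Lambda}\Big(\frac{\chi_k2^k\bar J_k}{\sigma}+4^kh_k\Big)\le\sqrt{\frac C\sigma}+\frac\eta2\le\eta.\quad□$$

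**Remark 2.5** The use of the Hilbert kernel to extract a logarithm from a triangular array is classical; see the work of Kwapień and Pełczyński on the main triangle projection [11]. Proposition 2.3 also exploits the near orthogonality of disjoint ranges of scales, which accounts for the square in (2).

## 3. A STRONGLY CONVERGENT ALGORITHM WITH SMALL DEFECTS

### 3.1. The algorithm

In this section, $S$ is a nonempty closed convex set and $R=d_S(x_0)$. Neither is known to the algorithm. For every integer $i\ge1$ we fix an $N_i$-periodic sequence of *weights* $(\alpha_{i,j})_{j\ge1}$ in $]0,2^{-i-1}]$ whose sum over a period is $1$.

**Algorithm 3.1** Maintain a list of *anchors* $(a_1,\dots,a_k)$, initially equal to $(x_0)$. At iteration $n$:

① Obtain a point $z_n$ such that $(\forall s\in S)\ \|z_n-s\|\le\|x_n-s\|$.

② If $\|z_n-a_i\|>1/i$ for some $i\le k$, take the least such $i$ and perform a *correction of level $i$*:
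$$x_{n+1}=(1-\alpha_{i,j})z_n+\alpha_{i,j}a_i.$$
Here $j-1$ is the number of earlier corrections of level $i$ since the last correction of level less than $i$ (or since the start). Replace the list by $(a_1,\dots,a_{i-1},x_{n+1})$.

③ Otherwise, set $x_{n+1}=z_n$. If this is the $k$th iteration since the list last changed (or since the start), append $x_{n+1}$ to the list.

Step ① can be one iteration of any Fejér monotone algorithm, for instance an error-free iteration of [3, Algo. 4.1].

### 3.2. Convergence

**Proposition 3.2** *Every orbit of Algorithm 3.1 has the following properties.*

(i) *At each iteration, $(\forall s\in S)\ \|x_n-s\|\le\|a_k-s\|\le\dots\le\|a_1-s\|\le\|x_0-s\|$.*

(ii) *The weights used in the corrections of level $i$ add up to at most $4i^2R^2$. In particular, each level has finitely many corrections.*

(iii) *$(x_n)_{n\ge0}$ and $(z_n)_{n\ge0}$ converge strongly to the same point.*

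(iv) *If $(\exists\,\chi\in\,]0,1[)(\forall n\in\mathbb N)\ d_S(z_n)\le\chi d_S(x_n)$, then $x_{n+1}=z_n$ for all large $n$.*

*Proof.* (i) follows by induction from ① and the convexity of the norm.

(ii): Fix $s\in S$ and put $Q=\|\cdot-s\|^2$. A correction of level $i$ with weight $\alpha$ satisfies
$$Q(x_{n+1})=(1-\alpha)Q(z_n)+\alpha Q(a_i)-\alpha(1-\alpha)\|z_n-a_i\|^2.\tag{6}$$
Let $\Delta^+$ and $\Delta^-$ be the total increase and the total decrease of $Q$ along a finite string $x_0,z_0,x_1,z_1,\dots,x_N$. For a correction of level $i$ at an iteration $n<N$, the anchor $a_i$ entered the list as an iterate $x_m$ with $m\le n$. Let $\Delta_n$ be the total decrease of $Q$ between $x_m$ and $x_{n+1}$. Then (6) gives
$$Q(x_{n+1})-Q(z_n)\le\alpha\big(Q(a_i)-Q(z_n)\big)\le2^{-i-1}\Delta_n\tag{7}$$
and, since $Q(z_n)\le Q(a_i)$,
$$\alpha/(2i^2)\le Q(a_i)-Q(x_{n+1})\le\Delta_n.\tag{8}$$
For a fixed level these stretches do not overlap, so the corresponding $\Delta_n$ add up to at most $\Delta^-$. As $Q$ increases only at corrections, (7) yields $\Delta^+\le\Delta^-/2$. Since $\Delta^-\le Q(x_0)+\Delta^+$, we obtain $\Delta^-\le2Q(x_0)$. Now take $s=P_Sx_0$, sum (8), and let $N\to+\infty$.

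(iii): Fix $i$. By (ii), from some iteration on no correction has level at most $i$. Thereafter, a list of length at most $i$ undergoes no correction and therefore grows, while the first $i$ entries of a longer list never change. Hence $a_i$ is eventually defined and constant. From then on, $\|z_n-a_i\|\le1/i$ and, by (i), $\|x_{n+1}-z_n\|\le2^{-i}R$. Since $i$ is arbitrary, $(z_n)_{n\ge0}$ is a Cauchy sequence and $x_{n+1}-z_n\to0$.

(iv): An anchor appended in position $i+1$ is preceded by $i$ uncorrected iterations, so that $d_S(a_{i+1})\le\chi^iR$. While it stays on the list, (i) gives $\|z_n-a_{i+1}\|\le2\chi^iR$. If $i$ is so large that $2\chi^iR\le1/(i+1)$, there can be no first correction of level $i+1$. We conclude by (ii). □

A *run* of level $i$ is a maximal nonempty succession of corrections of level $i$ that is not interrupted by a correction of lower level. Within a run, the anchor produced by one correction is the anchor used by the next. By (i), these anchors are Fejér monotone relative to $S$. Put
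$$E_i=4i^2+\sum_{l<i}\frac{4l^2}{\min_j\alpha_{l,j}}.$$
Cut each run of level $i$ into consecutive *blocks* of $N_i$ corrections, the last one being possibly incomplete. By (ii), there are at most $4i^2R^2$ complete blocks and at most $1+(E_i-4i^2)R^2$ runs. Hence
$$\text{level }i\text{ has at most }E_i(1+R)^2\text{ blocks.}\tag{9}$$
Note that $E_i$ depends only on the weights of the lower levels.

**Theorem 3.3** *Let $\psi$ be a gauge satisfying (2) and let $\epsilon\in\,]0,1]$. The weights can be chosen, in terms of $\psi$ and $\epsilon$ only, so that every orbit of Algorithm 3.1 converges strongly and its defects relative to $S$ satisfy*
$$\sum_{n\ge0}\psi(\varepsilon_n)\le\epsilon\big(1+d_S(x_0)\big)^4.\tag{10}$$
*In particular, every orbit is quasi-Fejér of Type I relative to $S$.*

*Proof.* Recursively, take the weights of level $i$ from Proposition 2.4 with $\eta_i=2^{-i}\epsilon/(24iE_i)$. Strong convergence is given by Proposition 3.2(iii). We may assume that $P_Sx_0=0$ and $R>0$.

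Only corrections have nonzero defects. Consider a block of level $i$ with successive anchors $b_0,b_1,\dots$, and extend it to length $N_i$ by repeating the last anchor if necessary. Choose arbitrary points $s_j\in S$ and form the system of Example 2.2.

Suppose that the $j$th correction of the block occurs at iteration $n$. Write $\alpha=\alpha_{i,j}$ and $s=s_j$. Since $x_{n+1}=b_j=(1-\alpha)z_n+\alpha b_{j-1}$, convexity and ① give
$$\|x_{n+1}-s\|-\|x_n-s\|\le\frac{\alpha}{1-\alpha}\big(\|b_{j-1}-s\|-\|b_j-s\|\big)\le2\alpha\,\frac{\|b_{j-1}-s\|^2-\|b_j-s\|^2}{\|b_{j-1}-s\|}.$$
Moreover, $1/i<\|z_n-b_{j-1}\|\le2\|b_{j-1}-s\|$, and so
$$R+\|s\|\le2R+\|b_{j-1}-s\|\le(1+4iR)\|b_{j-1}-s\|.$$
It now follows from (4) that
$$\|x_{n+1}-s_j\|-\|x_n-s_j\|\le6R(1+4iR)\alpha_{i,j}J_j\le24i(1+R)^2\alpha_{i,j}J_j.$$
Apply $\psi$ to the positive parts, sum over the block, and use Proposition 2.4. Taking the supremum over the points $s_j$, we find that the block contributes at most $24i(1+R)^2\eta_i$ to $\sum_n\psi(\varepsilon_n)$. By (9), level $i$ contributes at most $2^{-i}\epsilon(1+R)^4$, which proves (10). The last assertion follows from $\psi(t)\ge\psi(1)\min\{t,1\}$. □

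**Corollary 3.4** *In Theorem 3.3, the strong limit belongs to $S$ in each of the following cases.*

(i) *$T\colon\mathcal H\to\mathcal H$ is continuous and quasi-nonexpansive, $S=\operatorname{Fix}T$, and $z_n=Tx_n$.*

(ii) *$S=\bigcap_{i\in I}S_i$ is a countable intersection of closed convex sets, $z_n$ is obtained from $x_n$ by an error-free step of the extrapolated block-iterative method [3, Algo. 6.1] with $T_{i,n}=P_{S_i}$, and each index lies in infinitely many of the index sets $I_n$.*

*Proof.* We have $z_n-x_n\to0$, which proves (i). In (ii), ① holds by [3, Props. 2.3 and 2.4]. With the constants $\delta_1,\delta_2>0$ of that method, [3, (17)] gives $\delta_1\delta_2\max_{i\in I_n}d_{S_i}(x_n)^2\le R\|z_n-x_n\|\to0$. Hence the limit lies in every $S_i$. □

Taking $T=\operatorname{prox}_f$ proves the implication (ii) $\Rightarrow$ (i) of Theorem 1.3.

**Remark 3.5**

- The same choice works for every proper lower semicontinuous convex function that has a minimizer.
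- Averaging with earlier iterates goes back to Mann [12]. Here the orbit decides when to average, and the rule by which a correction erases the higher levels is modeled on finite injury priority arguments.
- By Proposition 3.2(iv), a linear rate of the original algorithm, such as that of [3, Thm. 4.3(v)] without errors, is eventually retained. In general the weights are extremely small, and no rate of strong convergence is claimed.

## 4. THE LOWER BOUND

From now on, $\mathcal H$ is infinite dimensional.

### 4.1. Revealing the solution set gradually

The next lemma adapts the resisting oracle technique of Nemirovsky and Yudin [13]. It allows us to choose the solution set while watching the orbit.

**Lemma 4.1** *Let $\mathcal H=Y\oplus Z$ be an orthogonal decomposition with $Z$ infinite dimensional, and fix a method. Suppose that a rule assigns to each string $(x_0,\dots,x_n)$ a closed convex set $C_n\subset Y$, and that along every sequence these sets decrease and have nonempty intersection. Then there exist $f\in\mathcal F$ and a nonempty closed convex set $D\subset Z$ such that, along the orbit of the method on $f$, $S_f=\big(\bigcap_{n\ge0}C_n\big)+D$.*

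*Proof.* Put $f_{-1}=0$. We construct functions $f_n\in\mathcal F$, orthonormal vectors $e_n\in Z$, points $p_n$, and open balls $O_n\ni p_n$ such that $\inf f_n(O_n)>0$.

At iteration $n$, the string $(x_0,\dots,x_n)$ and the next query $(y,\gamma)$ are known. Let $\bar p=\operatorname{prox}_{\gamma f_{n-1}}y$ and choose a unit vector $e_n\in Z$ orthogonal to $\bar p,e_0,\dots,e_{n-1}$. Then $\bar p$ lies outside
$$S_n=C_n+\big\{z\in Z\mid(\forall l\le n)\ \langle z\mid e_l\rangle\ge2^{-l}\big\}.$$
For $\beta\in\,]0,1]$, put $f_n=\max\{f_{n-1},\beta d_{S_n}\}$ and $p_n=\operatorname{prox}_{\gamma f_n}y$. Since $f_{n-1}\le f_n\le f_{n-1}+\beta d_{S_n}$, strong convexity of the proximal objective gives $\|p_n-\bar p\|^2\le2\gamma\beta d_{S_n}(\bar p)$. We can therefore take $\beta$ so small that $p_n\notin S_n$ and that $\beta d_{S_n}\le f_l$ on $O_l$ for every $l<n$. Then $f_n(p_n)>0$, which lets us choose $O_n$. We answer the query according to $f_n$.

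The function $f=\sup_nf_n$ vanishes exactly on the nonempty set $\bigcap_nS_n$, which has the required form, and it belongs to $\mathcal F$. On $O_l$, both $f$ and every $f_n$ with $n\ge l$ coincide with $f_l$. Since local minimizers of convex functions are global, they all give the same answer to the $l$th query. □

### 4.2. A curve with persistent recession directions

Suppose that (2) fails. By (3), we can choose $\theta>0$ so that the numbers $\omega_i>0$ defined by $\omega_i^2=\theta\sum_{m\ge i/2}\varphi(m)^{-2}$ satisfy $\sum_{i\ge1}\omega_i^2=1/64$. For $i\le L$ we have $\omega_i^2\ge\theta L/(2\varphi(L)^2)$, whence
$$\sum_{i=1}^L\omega_i^{-2}\le2\varphi(L)^2/\theta.\tag{11}$$

A *dyadic interval of generation $i\ge1$* is an interval $I=[a2^{-i},(a+1)2^{-i}[\,\subset[0,1[$ with $a\in\mathbb N$; we then write $\omega_I=\omega_i$. Consider the following data:

- A curve $(v(t))_{t\ge0}$ such that $\langle v(t)\mid v(t')\rangle=\operatorname{sech}(t-t')$. An example in $L^2(]0,+\infty[)$ is $v(t)\colon u\mapsto\sqrt2\,e^t\exp(-e^{2t}u)$.
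- Orthonormal vectors $e_I$, indexed by the dyadic intervals and orthogonal to the curve.
- Numbers $0=\tau_0\le\tau_1\le\cdots$ in $[0,1[$.

Let $t_0=0$ and $t_{k+1}=t_k+1/(k+17)$. Put $U(\tau)=\sum_{I\ni\tau}\omega_Ie_I$, let $u(t)=U(\tau_k)$ for $t\in[t_k,t_{k+1}[$, and define
$$y(t)=\int_0^te^{\sigma-t}u(\sigma)d\sigma,\qquad A(t)=\sqrt{1-\|y(t)\|^2},\qquad V(t)=A(t)v(t)+y(t).$$
Finally, set
$$V_k=V(t_k),\qquad\kappa_k=\langle V_k\mid V_{k+1}\rangle,\qquad w_k=V_{k+1}-\kappa_kV_k.$$
The vectors $V_k$ have norm $1$, and $V_0=v(0)$. Apart from the curve, $V_k$ and $w_k$ depend only on $\tau_0,\dots,\tau_k$ and on the $e_I$ for which $I$ contains one of these numbers.

**Lemma 4.2** *There is a constant $M$, depending only on $\psi$, such that the following hold.*

(i) *$\sum_{k\ge0}(1-\kappa_k)\le1/8$, and $\varlimsup\langle\xi\mid V_k\rangle\le\|\xi\|/8$ for every $\xi\in\mathcal H$.*

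(ii) *If $\tau_{k+1}\ge\tau_k+2^{-L}$ for an integer $L\ge1$, there exists $g\in\operatorname{span}\{e_I\mid I\subset\,]\tau_k,1[\}$ such that*
$$1\le\|V_k+g\|\le M\varphi(L)\quad\text{and}\quad(\forall m\in\mathbb N)\ \ \langle V_k+g\mid w_m\rangle\ge0.$$

*Proof.* Derivatives are taken away from the points $t_k$. We have $\|u\|=1/8$, $\|y\|\le1/8$, and $\dot y=u-y$. Hence $\|\dot y\|\le1/4$, $63/64\le A^2\le1$, and $|\dot A|\le1/31$.

(i): The curve $v$ is $1$-Lipschitz, so $V$ is $2$-Lipschitz. Thus $1-\kappa_k\le2/(k+17)^2$, and the first claim follows. The second holds because $t_k\to+\infty$, $v(t)\rightharpoonup0$, and $\|y\|\le1/8$.

(ii): We proceed in three steps.

*Step 1: The function $t'\mapsto\langle V(t)\mid V(t')\rangle$ is nonnegative and nondecreasing on $[0,t]$.*
Its value at $0$ is $A(t)\operatorname{sech}t>0$. Fix $t'<t$ and put $\delta=t-t'$ and $p=\langle y(t')\mid\dot y(t')\rangle=-A(t')\dot A(t')$, so that $|p|\le1/32$.

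An interval that contains two numbers contains those between them. Hence $0\le\langle u(\sigma)\mid u(\sigma')\rangle\le\langle u(\sigma)\mid u(t')\rangle$ whenever $\sigma'\le t'\le\sigma$, and so $\langle u(\sigma)\mid\dot y(t')\rangle\ge0$ for $\sigma\ge t'$. Since $y(t)=e^{-\delta}y(t')+\int_{t'}^te^{\sigma-t}u(\sigma)d\sigma$, we get $\langle y(t)\mid\dot y(t')\rangle\ge e^{-\delta}p$. Using $\operatorname{sech}\delta-e^{-\delta}=e^{-\delta}\tanh\delta$, we obtain
$$\frac{\partial}{\partial t'}\langle V(t)\mid V(t')\rangle\ge A(t)A(t')\operatorname{sech}\delta\tanh\delta-p\Big[\Big(\frac{A(t)}{A(t')}-1\Big)\operatorname{sech}\delta+e^{-\delta}\tanh\delta\Big].$$
Now $|A(t)/A(t')-1|\le\min\{\delta,1\}/30\le\tanh\delta$. The bracket therefore has modulus at most $2\operatorname{sech}\delta\tanh\delta$, and the derivative is nonnegative.

*Step 2: Construction of $g$.*
Let $\tau^*$ be the right endpoint of the interval of generation $L$ that contains $\tau_k$. Then $\tau_k<\tau^*\le\tau_{k+1}$. Partition $[\tau^*,1[$ into dyadic intervals of distinct generations, all at most $L$, and let $\mathcal P$ be this partition.

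The vector $y(t_k)$ involves only intervals that meet $[0,\tau_k]$. Each of these either contains a given $I\in\mathcal P$ or is disjoint from it. Thus $\langle y(t_k)\mid U(\cdot)\rangle$ has a constant value $\nu_I$ on $I$. Put $\nu=\langle y(t_k)\mid y(t_{k+1})\rangle$ and
$$g=\sum_{I\in\mathcal P}(3+\nu-\nu_I)\,e_I/\omega_I.$$
As $|3+\nu-\nu_I|\le4$ and $g\perp V_k$, (11) gives $1\le\|V_k+g\|^2\le1+32\varphi(L)^2/\theta$. Since $\varphi(L)\ge\psi(1)$, the norm estimate follows.

*Step 3: The inequalities.*
Put $\lambda(t)=\langle V_k+g\mid V(t)\rangle$. For $t\le t_{k+1}$ we have $g\perp V(t)$. By Step 1, $\lambda$ is therefore nonnegative on $[0,t_{k+1}]$ and nondecreasing on $[0,t_k]$.

For $t\ge t_{k+1}$, the choice of $g$ gives $\langle y(t_k)+g\mid u(t)\rangle=3+\nu$. Hence $\zeta(t)=\langle y(t_k)+g\mid y(t)\rangle$ solves $\dot\zeta=3+\nu-\zeta$ with $\zeta(t_{k+1})=\nu$, and $\dot\zeta(t)=3e^{t_{k+1}-t}$. Since $\lambda(t)=A(t_k)A(t)\operatorname{sech}(t-t_k)+\zeta(t)$, we obtain
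$$\dot\lambda(t)\ge3e^{t_{k+1}-t}-\tfrac{32}{31}\operatorname{sech}(t-t_k)\ge0.$$
Consequently $\langle V_k+g\mid w_m\rangle=\lambda(t_{m+1})-\kappa_m\lambda(t_m)\ge0$ for $m\ne k$. For $m=k$, this scalar product equals $\langle V_k\mid w_k\rangle=0$. □

### 4.3. The adversary

Define the *recession defects* of a sequence relative to a nonempty closed convex set $S$ by
$$\varepsilon_n^\infty=\sup\big\{\langle x_n-x_{n+1}\mid s\rangle\ \big|\ s\in\operatorname{rec}S,\ \|s\|\le1\big\}.$$
Letting the target point in (1) go to infinity along a ray shows that $\varepsilon_n^\infty\le\varepsilon_n$. The next theorem therefore completes the proof of Theorem 1.3.

**Theorem 4.3** *Let $\psi$ be a gauge for which (2) fails. For every method there exists $f\in\mathcal F$ on which either the orbit does not converge strongly to a point in $S_f$, or $\sum_{n\ge0}\psi(\varepsilon_n^\infty)=+\infty$ relative to $S_f$.*

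The idea is that cuts with normals $w_k$ drag the orbit along the curve $V$, and the orbit can escape only by moving against the current direction $V_k$. Whenever it does so, Lemma 4.2(ii) completes $V_k$, in coordinates that the orbit has not yet used, to a recession direction of the final solution set.

*Proof.* Write $\mathcal H=Y\oplus Z$ and $Y=\bigoplus_{j\ge1}Y_j$, all the summands being infinite dimensional.

*Step 1: The rule.*
The rule proceeds in rounds $j=1,2,\dots$. Rounds are divided into attempts, and attempts into stages. Round $j$ has an apex $c_j\in Y_j$ and announces normal vectors in $Y_j$. The set $C_n$ consists of the $y\in Y$ such that $\langle y-c_j\mid w\rangle\ge0$ for each normal $w$ announced up to index $n$, where $j$ is the round of $w$. During round $j$, we write $\xi_n=P_{Y_j}x_n-c_j$. We denote by $K$ the cone of vectors in $Y_j$ whose scalar products with all the normals announced so far are nonnegative.

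*Rounds.* When round $j$ begins, at index $n$, choose $c_j\in Y_j$ such that $\|c_j\|=1/j$ and $\|\xi_n\|\ge1/j$. Then begin an attempt.

*Attempts.* When an attempt begins, at index $n_0$, put $r=\|P_K\xi_{n_0}\|$ and $V_0=P_K\xi_{n_0}/r$. Thus $V_0\in K$ and $\langle\xi_{n_0}\mid V_0\rangle=r$. Let $W$ be the orthogonal complement in $Y_j$ of $V_0$ and of the finitely many earlier normals. Split $W$ into mutually orthogonal infinite dimensional subspaces: $W_0$, and one subspace $W_I$ for each dyadic interval $I$. Realize the curve $v$ in $\mathbb RV_0\oplus W_0$ with $v(0)=V_0$. Put $\tau_0=0$ and begin stage $0$.

*Stages.* Suppose that stage $k$ begins at index $n_k$. For each $I\ni\tau_k$ for which $e_I$ is still undefined, choose a unit vector $e_I\in W_I$ orthogonal to $x_0,\dots,x_{n_k}$. Announce $w_k$. The stage ends at the first index $n_{k+1}>n_k$ such that
$$\langle\xi_{n_{k+1}}\mid w_k\rangle\ge-2^{-k-4}r.\tag{12}$$
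At that index, put
$$\ell_k=\min\big\{1/4,\ \langle x_{n_k}-x_{n_{k+1}}\mid V_k\rangle^+/r\big\}\quad\text{and}\quad\tau_{k+1}=\tau_k+\ell_k,$$
and apply the first of the following cases that holds.

(a) If $\tau_{k+1}\ge1/4$, end the round and begin the next one.

(b) If $\|P_K\xi_{n_{k+1}}\|\ge2r$, begin a new attempt in the same round.

(c) Otherwise, begin stage $k+1$.

When an attempt ends, we complete its data by keeping $(\tau_m)$ constant thereafter and choosing the remaining $e_I\in W_I$ orthogonal to all the iterates so far. Observe that $r\ge1/j$ throughout round $j$.

The sum of all the apexes converges and lies in every $C_n$. Lemma 4.1 therefore provides a function $f$. Suppose that the orbit on $f$ converges strongly to a point $x\in S_f$.

*Step 2: Every round ends.*
In round $j$, put $\xi=P_{Y_j}x-c_j$. Then $\xi_n\to\xi$, and $\xi$ belongs to every cone $K$ of the round. Hence every stage ends. There are finitely many attempts, because $r$ at least doubles from one attempt to the next and $r\le\sup_n\|\xi_n\|$.

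Suppose that some attempt has infinitely many stages, so that (c) always applies. Put $\rho_k=\langle\xi_{n_k}\mid V_k\rangle/r$. Then $\rho_0=1$. Since $V_{k+1}=\kappa_kV_k+w_k$ and $\ell_k<1/4$, (12) gives $\rho_{k+1}\ge\kappa_k(\rho_k-\ell_k)-2^{-k-4}$. Consequently,
$$(1-\rho_{k+1})^+\le(1-\rho_k)^++(1-\kappa_k)+\ell_k+2^{-k-4}.$$
By Lemma 4.2(i), $\rho_k\ge1-1/8-1/4-1/8=1/2$ for every $k$.

On the other hand, (b) never applies and $P_K\xi=\xi$. Hence $\|\xi\|\le2r+\|\xi-\xi_{n_{k+1}}\|$ for every $k$, and so $\|\xi\|\le2r$. Lemma 4.2(i) and the strong convergence of $(\xi_n)$ now give $\varlimsup\rho_k\le1/4$, a contradiction.

*Step 3: The cost of a round.*
Consider a stage $k$ of the last attempt of round $j$ for which $\ell_k>0$. Choose $L$ such that $2^{-L}\le\ell_k<2^{1-L}$, and let $s=V_k+g$ be given by Lemma 4.2(ii).

The vector $s$ has nonnegative scalar products with the normals of this attempt. The same is true for the earlier normals of the round, since $s\in[0,+\infty[\,V_0+W$. The normals of the other rounds are orthogonal to $s$. Hence $s\in\operatorname{rec}S_f$. Moreover,
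$$1\le\|s\|\le M\varphi(L)\le2M\psi(\ell_k)/\ell_k.$$
The vectors $e_I$ occurring in $g$ were chosen at index $n_{k+1}$ or later, so $g\perp x_{n_k}-x_{n_{k+1}}$. It follows that
$$\sum_{n=n_k}^{n_{k+1}-1}\varepsilon_n^\infty\ge\frac{\langle x_{n_k}-x_{n_{k+1}}\mid V_k\rangle}{\|s\|}\ge\frac{\ell_k}{j\|s\|}.$$
By subadditivity and concavity,
$$\sum_{n=n_k}^{n_{k+1}-1}\psi(\varepsilon_n^\infty)\ge\psi\Big(\frac{\ell_k}{j\|s\|}\Big)\ge\frac{\psi(\ell_k)}{j\|s\|}\ge\frac{\ell_k}{2Mj}.$$
The numbers $\ell_k$ of this attempt add up to at least $1/4$, so round $j$ contributes at least $1/(8Mj)$. By Step 2 there are infinitely many rounds, and the series diverges. □

**Remark 4.4**

- The answer to the query $(y,1)$ determines the value and the gradient at $y$ of the Moreau envelope of $f$, which has the same minimizers. The lower bound therefore also holds for deterministic first-order methods on convex functions with a $1$-Lipschitz gradient.
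- Slow motion along a weakly null curve on the sphere underlies the counterexamples of [6] and [10]. The use of a translation invariant kernel on a harmonic mesh is taken from Bauschke and Tung [2]. These works treat particular iterations. Here the added component $y$ records the moves of an arbitrary method. The dyadic decomposition that controls it is the one familiar from the Rademacher-Menshov inequality.

## 5. THE THREE TYPES

By Theorem 3.3, strong convergence on every problem is compatible with Type I, and hence with Type III. The situation is different for Type II.

**Corollary 5.1** *No method has, for every $f\in\mathcal F$, an orbit that converges strongly to a point in $S_f$ and is quasi-Fejér of Type II relative to $S_f$.*

*Proof.* For $x\in S_f$ and $s\in\operatorname{rec}S_f$, the quantity $\|x_{n+1}-x-ts\|^2-\|x_n-x-ts\|^2$ is affine in $t\ge0$, with slope $2\langle x_n-x_{n+1}\mid s\rangle$. Type II therefore forces $\varepsilon_n^\infty\equiv0$. Apply Theorem 4.3 with $\psi(t)=\sqrt t$. □

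For bounded target sets, Type I implies Type II [3, Prop. 3.2(ii)]. In that case the restriction (2) disappears as well.

**Proposition 5.2** *Let $\psi$ be a gauge that is continuous at $0$. The weights in Algorithm 3.1 can be chosen, in terms of $\psi$ only, so that $\sum_{n\ge0}\psi(\varepsilon_n)<+\infty$ whenever $S$ is bounded.*

*Proof.* We use constant weights $\alpha_{i,j}=1/N_i$. Assume that $P_Sx_0=0$ and $R>0$, and consider a level $i$ such that $S\subset B(x_0,i)$.

If a correction of level $i$ has a positive defect, then $\|x_{n+1}-s\|>\|z_n-s\|$ for some $s\in S$. For this $s$, (6) yields $\|a_i-s\|^2-\|x_{n+1}-s\|^2>1/(2i^2)$. Suppose that a run contains $1/h_q$ such corrections. The anchor preceding the first of them, followed by the anchors that they produce, gives via (4) a monotone system whose jumps all exceed $1/(18i^4)$. Proposition 2.3 then forces $2^q\le18i^4\sqrt C$.

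Hence each run has at most $M_i$ positive defects, where $M_i$ depends only on $i$. Each of them is at most $\|x_{n+1}-z_n\|\le2i/N_i$. Choose $N_i\ge2^{i+1}$ recursively so that
$$M_iE_i(1+i)^2\psi(2i/N_i)\le2^{-i}.$$
By (9), level $i$ then contributes at most $2^{-i}$. The finitely many remaining levels have finitely many corrections. □

Finally, we justify the claim made in the introduction about the schemes of [1], [8], [9], [14].

**Proposition 5.3** *Suppose that a method converges to $P_{S_f}x_0$ for every $f\in\mathcal F$. Then, for some $f\in\mathcal F$, its orbit is not quasi-Fejér of Type III relative to $S_f$.*

*Proof.* Assume that $x_0=0$ and take for $Y$ a plane, identified with $\mathbb R^2$. For $k\ge10$, put
$$p_k=\big(1-3/k,\,(-1)^k/k\big)\quad\text{and}\quad H_k=\big\{y\in Y\mid\langle y-p_k\mid p_k\rangle\ge0\big\}.$$
Each $H_k$ contains $(2,0)$ and $(2,1)$. For $10\le l<k$,
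$$kl\,\langle p_k-p_l\mid p_l\rangle\ge(k-l)(3-10/l)-2\ge0.$$
Hence $p_k$ is the projection of $0$ onto $H_{10}\cap\dots\cap H_k$.

Apply Lemma 4.1 to the following rule, starting with $k=10$: keep $C_n=H_{10}\cap\dots\cap H_k$ until a new iterate satisfies $\|P_Yx_n-p_k\|\le1/(2k)$, and then increase $k$ by $1$. If $k$ were eventually constant, we would have $P_Yx_n\to P_YP_{S_f}0=p_k$, which contradicts the rule. Thus $k\to+\infty$, and the second coordinate of $P_Yx_n$ has infinite variation.

Now $S_f$ contains two points $s$ and $s'$ with $s'-s=(0,1)\in Y$. Under Type III, the nonnegative sequences $(\|x_n-s\|^2)_{n\ge0}$ and $(\|x_n-s'\|^2)_{n\ge0}$ would have summable increases, and hence finite variation. Their difference is twice that second coordinate plus a constant, which is a contradiction. □
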